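# Compressible Matrices in Adaptive Wavelet Methods – Characterization and Inverse Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complexity analysis of adaptive wavelet methods assumes that the stiffness matrix is *compressible* of some order $s$. Up to endpoint conditions, this means that it can be approximated with error $O(N^{-s})$ in the spectral norm by matrices with $N$ nonzero entries per row and column. Such a matrix and its transpose preserve rates of best $N$-term approximation. This paper is concerned with the converse. For $s>1/2$ the converse holds in a strong form: the error $O(N^{-s})$ is attainable if and only if the individual rows and columns uniformly admit $N$-term approximation at this rate. For $s<1/2$ the converse remains true for nonnegative matrices, but it fails for a positive definite matrix that is not compressible at all. In this range it is restored for every matrix, up to a logarithmic factor, when $N$-term approximation from all tensor product dictionaries is taken into account. As an application, the limiting order of compressibility of the quasi-sparse class $\mathcal A_{\sigma,\beta}$ of Cohen, Dahmen and DeVore is shown to be $\min\{\sigma,\beta\}/d-1/2$, which exceeds their value by up to $1/2$. The compressed matrices are obtained by rounding entries. We prove their existence and do not bound the cost of generating them.

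**AMS subject classification:** 41A25, 41A27, 41A46, 47A58, 65F50.

**Key Words:** Compressible matrices, quasi-sparse matrices, best $N$-term approximation, inverse theorems, matrix discrepancy, dictionaries.

## 1 Introduction

### 1.1 Background

In wavelet coordinates an elliptic operator equation becomes a well conditioned infinite system $\mathbf A\mathbf u=\mathbf f$ on $\ell_2$. Cohen, Dahmen and DeVore [9] showed that this system can be solved adaptively at the rate of best $N$-term approximation, with a number of arithmetic operations proportional to $N$. Their analysis combines two notions of sparsity, one for vectors and one for matrices.

The notion for vectors is completely understood. A sequence admits $N$-term approximation with error $O(N^{-s})$ exactly when it belongs to the weak space $\ell_\tau^w$, $1/\tau=s+1/2$, and thresholding realizes this rate.

The notion for matrices is the class $\mathcal B_s$ of matrices that can be approximated at the rate $N^{-s}$, with a summability condition, by matrices having $N$ nonzero entries per row and column. The two notions are linked by Proposition 3.8 of [9]: *every matrix in $\mathcal B_s$ is bounded on $\ell_\tau^w$.* The class $\mathcal B_s$ also underlies later schemes such as [10, 13]. However, it is defined by the existence of approximations, and to our knowledge it has not been characterized.

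### 1.2 Matrix compression

In the wavelet literature compressibility is verified by discarding entries and estimating what is discarded, usually with the Schur lemma. In this way [9] obtains the limiting order

$$s^*=\min\Big\{\frac\sigma d-\frac12,\ \frac\beta d-1\Big\}\tag{1.1}$$

for the class $\mathcal A_{\sigma,\beta}$ of matrices with decay $\sigma$ across scales and $\beta$ in space, in dimension $d$. Higher orders are available for particular operators and bases [21, 15]. For general matrices with rows and columns bounded in $\ell_p$, $p<1$, Grohs and Obermeier [14] derived the order $\frac12(\frac1p-1)$. These are all sufficient conditions.

A different technique, used for finite matrices, samples entries and rescales those that are kept [1, 7]. The resulting bounds contain logarithms of the dimension and so give nothing for infinite matrices. Bounds free of such logarithms are known in graph sparsification [5, 4]. We shall use the discrepancy theorem of Kyng, Luh and Song [16], which sharpens the solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava [18].

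The norm closure of the sparse matrices, without rates, is a $C^*$-algebra studied by Manuilov [17]. He observed that expanders place dense averaging matrices in this algebra, and Nishikawa [19] has recently applied [16] to it. We therefore claim no priority for the rounding step in §3, which is a direct use of [16]. Our concern is the approximation classes and their relation to mapping properties.

### 1.3 The objectives

We ask whether Proposition 3.8 of [9] can be reversed.

**Question:** *If a matrix and its transpose preserve a rate of $N$-term approximation, must the matrix be compressible at that rate?*

The hypothesis allows a separate nonlinear approximation of $\mathbf B\mathbf v$ for each $\mathbf v$. The conclusion asks for one sparse linear map that serves all $\mathbf v$. The answer changes at $s=1/2$.

For $s>1/2$ the answer is yes, and it suffices to test the coordinate vectors. This leads to an exact description of $\mathcal B_s$ by the sizes of the entries alone, with no reference to their signs or arrangement. In particular, rows and columns bounded in $\ell_p$, $p<1$, give the order $\frac1p-\frac12$. Truncation can lose half an order compared with this.

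For $s<1/2$ the answer is no in general, and yes for nonnegative matrices. At $s=1/2$, in the form of the hypothesis given in Definition 2.3, it is no even for nonnegative matrices.

The main result of the paper identifies what is missing for small $s$. The direct theorem remains valid when the entries of $\mathbf v$ lie in a Hilbert space and are approximated from an arbitrary dictionary. We prove that this stronger mapping property, for $\mathbf B$ and $\mathbf B^T$, determines the limiting order of compressibility of *every* bounded matrix. The use of vector-valued extensions is in the spirit of Pisier's description [20] of complex interpolation spaces between regular and bounded operators, but we need no result from that theory.

### 1.4 Organization of the paper

In §2 we define the classes to be compared and prove the direct theorem. In §3 we derive Jackson and Bernstein inequalities for sparse matrices. The range $s>1/2$ is treated in §4. The range $s\le1/2$, which requires a duality argument, is treated in §5. In §6 we state the main result and apply it to quasi-sparse matrices and operator equations.

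## 2 The Setting

Throughout, $\nabla$ is a countable index set, scalars are real, and matrices $\mathbf B=(b_{\lambda,\mu})_{\lambda,\mu\in\nabla}$ are bounded on $\ell_2(\nabla)$. We write $\|\cdot\|$ for Hilbert space norms and for the spectral norm. The parameters $s>0$ and $\tau$ are always related by

$$\frac1\tau=s+\frac12.$$

Unless stated otherwise, the constants in $\lesssim$ and $\sim$ depend only on $s$.

### 2.1 $N$-term approximation

Let $\Sigma_n$ be the set of sequences with at most $n$ nonzero entries, and let

$$\sigma_n(\mathbf v):=\inf_{\mathbf z\in\Sigma_n}\|\mathbf v-\mathbf z\|,\qquad \|\mathbf v\|_{\mathcal A^s}:=\sup_{n\ge0}(n+1)^s\sigma_n(\mathbf v).\tag{2.1}$$

If $(v_n^*)$ is the decreasing rearrangement of $(|v_\lambda|)$, then

$$\|\mathbf v\|_{\mathcal A^s}\sim\sup_{n\ge1}n^{1/\tau}v_n^*,\tag{2.2}$$

that is, $\mathcal A^s=\ell_\tau^w$; see [9, Proposition 3.2].

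A *dictionary* is any set $\mathcal D$ of nonzero vectors in a Hilbert space $\mathcal H$. Let $\Sigma_n(\mathcal D)\subset\ell_2(\nabla,\mathcal H)$ consist of the linear combinations of at most $n$ elements $\mathbf e_\lambda\otimes g$ with $\lambda\in\nabla$, $g\in\mathcal D$. Replacing $\Sigma_n$ by $\Sigma_n(\mathcal D)$ in (2.1) defines $\mathcal A^s(\mathcal D)$. The scalar case is $\mathcal H=\mathbb R$, $\mathcal D=\{1\}$. A matrix acts on $\ell_2(\nabla,\mathcal H)$ by $(\mathbf B\mathbf v)_\lambda=\sum_\mu b_{\lambda,\mu}v_\mu$, with norm at most $\|\mathbf B\|$.

### 2.2 Compressible matrices

A *line* of a matrix is a row or a column. Let $\mathcal S_N$ be the set of matrices with at most $N$ nonzero entries in each line, and let

$$E_N(\mathbf B):=\inf_{\mathbf C\in\mathcal S_N}\|\mathbf B-\mathbf C\|,\qquad \|\mathbf B\|_{\mathcal C^s}:=\sup_{N\ge0}(N+1)^sE_N(\mathbf B).$$

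The class $\mathcal C^s$ consists of the matrices for which the last quantity is finite. We write $E_N^c(\mathbf B)\le E_N(\mathbf B)$ for the error obtained when only the columns of $\mathbf C$ are required to be sparse.

**Definition 2.1** ([9]) *A matrix $\mathbf B$ belongs to $\mathcal B_s$ if, for some positive summable sequences $(\alpha_j)$ and $(\beta_j)$, there are matrices $\mathbf B_j$ with at most $2^j\alpha_j$ nonzero entries per line and $\|\mathbf B-\mathbf B_j\|\le2^{-js}\beta_j$, $j\ge0$.*

**Proposition 2.2** *Let $\gamma_k:=2^{ks}E_{2^k}(\mathbf B)$. Then $\mathbf B\in\mathcal B_s$ if and only if $\sum_{k\ge0}\gamma_k^{1/(1+s)}<\infty$. In particular,*

$$\mathcal B_s\subset\mathcal C^s\subset\mathcal B_{s'},\qquad 0<s'<s.\tag{2.3}$$

**Proof:** A nonnegative summable sequence $(x_k)$ has the positive summable majorant

$$\delta_k:=2^{-k/2}+\sum_ix_i2^{-|i-k|/2},$$

for which $2^{-1/2}\le\delta_{k+1}/\delta_k\le2^{1/2}$. The sequences $2^k\delta_k$ and $2^k/\delta_k$ then grow by factors between $2^{1/2}$ and $2^{3/2}$. Hence at most two powers of $2$ lie between consecutive terms.

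Let $\mathbf B\in\mathcal B_s$ and take $x_j:=\alpha_j+\beta_j$. For large $k$ choose $j$ with $2^j\delta_j\le2^k<2^{j+1}\delta_{j+1}$. Then $E_{2^k}(\mathbf B)\le2^{-js}\delta_j$, so that $\gamma_k\lesssim\delta_j^{1+s}$. Each $j$ is chosen at most twice, and the series converges.

Conversely, take $x_k:=\gamma_k^{1/(1+s)}$. For large $j$ choose $k$ with $2^k/\delta_k\le2^j<2^{k+1}/\delta_{k+1}$. Then $2^k\le2^j\delta_k$ and

$$2^{js}E_{2^k}(\mathbf B)\le2^{3s/2}\delta_k^{-s}\gamma_k\le2^{3s/2}\delta_k.$$

We may thus take $\alpha_j:=\delta_k$ and $\beta_j:=2^{1+3s/2}\delta_k$. These are summable because each $k$ is chosen at most twice. For the finitely many remaining $j$ we take $\mathbf B_j:=0$. □

### 2.3 Preservation of sparsity

The following property is weaker than boundedness on $\mathcal A^s(\mathcal D)$, since $\|\mathbf v\|_{\mathcal A^s(\mathcal D)}\le k^s\|\mathbf v\|$ for $\mathbf v\in\Sigma_k(\mathcal D)$.

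**Definition 2.3** *We say that $\mathbf B$ preserves sparsity of order $s$ for $\mathcal D$, with constant $M$, if*

$$\|\mathbf B\mathbf v\|_{\mathcal A^s(\mathcal D)}\le Mk^s\|\mathbf v\|,\qquad\mathbf v\in\Sigma_k(\mathcal D),\quad k\ge1.\tag{2.4}$$

*When no dictionary is mentioned, the scalar case is meant.*

The direct theorem follows the proof of [9, Proposition 3.8].

**Proposition 2.4** *Let $\mathcal D$ be any dictionary.*

(i) *If $E_N^c(\mathbf B)\le M(N+1)^{-s}$ for all $N\ge0$, then (2.4) holds.*

(ii) *If (2.4) holds, then $\mathbf B$ is bounded on $\mathcal A^{s'}(\mathcal D)$ for every $0<s'<s$.*

**Proof:** A matrix with at most $N$ nonzero entries per column maps $\Sigma_k(\mathcal D)$ into $\Sigma_{Nk}(\mathcal D)$. For $\mathbf v\in\Sigma_k(\mathcal D)$ and $Nk\le n<(N+1)k$ we therefore have

$$(n+1)^s\sigma_n(\mathbf B\mathbf v)\le(N+1)^sk^sE_N^c(\mathbf B)\|\mathbf v\|,$$

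which gives (i).

In (ii) we let the constants depend also on $s'$, $M$ and $\|\mathbf B\|$. Suppose that $\|\mathbf v\|_{\mathcal A^{s'}(\mathcal D)}=1$. Taking differences of near best approximations, we write $\mathbf v=\sum_{i\ge0}\mathbf z_i$ with $\mathbf z_i\in\Sigma_{2^{i+1}}(\mathcal D)$ and $\|\mathbf z_i\|\lesssim2^{-is'}$.

Fix $j$ and let $\epsilon:=(s-s')/(2s)$. For $i\le j$ we approximate $\mathbf B\mathbf z_i$ with $\lfloor2^{j-\epsilon(j-i)}\rfloor$ terms. By (2.4) the error is $\lesssim2^{-js'}2^{-(j-i)(s-s')/2}$. We discard $\mathbf B\mathbf z_i$ for $i>j$. In total we have used $\lesssim2^j$ terms, and the error is $\lesssim2^{-js'}$. □

## 3 Compression by Rounding

Definition 2.1 does not require the nonzero entries of $\mathbf B_j$ to be entries of $\mathbf B$. We exploit this freedom by letting a few enlarged entries stand in for many small ones. The relevant quantity is the *Schur norm* $\|\mathbf B\|_S$, the supremum of the $\ell_1$ norms of the lines of $\mathbf B$. The Schur lemma gives $\|\mathbf B\|\le\|\mathbf B\|_S$.

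We shall use repeatedly that both norms are lower semicontinuous under entrywise convergence.

### 3.1 A rounding lemma

**Theorem 3.1** (Kyng, Luh and Song [16, Theorem 1.4]) *Let $\xi_1,\dots,\xi_n$ be independent real random variables with finite support, let $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^m$, and set*

$$\rho^2:=\Big\|\sum_i\operatorname{Var}(\xi_i)(\mathbf y_i\mathbf y_i^T)^2\Big\|.$$

*Then there are values $c_i$ in the support of $\xi_i$ such that $\|\sum_i(\mathbb E\xi_i-c_i)\mathbf y_i\mathbf y_i^T\|\le4\rho$.*

**Lemma 3.2** *Let $\eta>0$ and $N\ge1$. Suppose that $|b_{\lambda,\mu}|\le\eta$ for all $\lambda,\mu$ and that $\|\mathbf B\|_S\le N\eta$. Then there is a $\mathbf C\in\mathcal S_{81N}$ with $c_{\lambda,\mu}\in\{0,\eta\operatorname{sgn}b_{\lambda,\mu}\}$ and*

$$\|\mathbf B-\mathbf C\|\le8\eta\sqrt N.\tag{3.1}$$

**Proof:** Assume first that $\nabla$ is finite. Let $\xi_{\lambda,\mu}$ be independent random variables, equal to $\eta\operatorname{sgn}b_{\lambda,\mu}$ with probability $|b_{\lambda,\mu}|/\eta$ and to $0$ otherwise. The mean of $\xi_{\lambda,\mu}$ is $b_{\lambda,\mu}$, and its variance is at most $\eta|b_{\lambda,\mu}|$.

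Take $\mathbf y_{\lambda,\mu}:=(\mathbf e_\lambda,\mathbf e_\mu)\in\mathbb R^\nabla\oplus\mathbb R^\nabla$. The quadratic form of the matrix defining $\rho^2$, evaluated at $(\mathbf x,\mathbf z)$, is at most

$$2\eta\sum_{\lambda,\mu}|b_{\lambda,\mu}|(x_\lambda+z_\mu)^2\le4N\eta^2(\|\mathbf x\|^2+\|\mathbf z\|^2).$$

Thus $\rho\le2\eta\sqrt N$. Since $\mathbf B-\mathbf C$ is an off-diagonal block of $\sum(b_{\lambda,\mu}-c_{\lambda,\mu})\mathbf y_{\lambda,\mu}\mathbf y_{\lambda,\mu}^T$, Theorem 3.1 yields (3.1).

For infinite $\nabla$ we apply this to an exhausting sequence of finite sections. Each entry has at most two possible values, so a subsequence converges entrywise, and the limit satisfies (3.1).

Sparsity now follows from (3.1). A line of $\mathbf B$ has $\ell_2$ norm at most $\eta\sqrt N$, so a line of $\mathbf C$ has $\ell_2$ norm at most $9\eta\sqrt N$. Its nonzero entries have modulus $\eta$, so there are at most $81N$ of them. □

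### 3.2 Jackson and Bernstein inequalities

**Proposition 3.3** *For $N\ge1$ one has*

$$E_{82N}(\mathbf B)\le8N^{-1/2}\|\mathbf B\|_S,\tag{3.2}$$

$$\|\mathbf C\|_S\le N^{1/2}\|\mathbf C\|,\qquad\mathbf C\in\mathcal S_N.\tag{3.3}$$

*Consequently, $E_N(\mathbf B)\lesssim(N+1)^{-1/2}\|\mathbf B\|_S$ for all $N\ge0$.*

**Proof:** We may assume that $0<\|\mathbf B\|_S<\infty$. Let $\eta:=\|\mathbf B\|_S/N$. Fewer than $N$ entries of a line exceed $\eta$ in modulus. We keep these and apply Lemma 3.2 to the others, which proves (3.2). The Cauchy–Schwarz inequality, applied to each line, gives (3.3). The last assertion follows from (3.2), and from the Schur lemma when $N<82$. □

**Remark 3.4** Theorem 3.1 serves to remove the dependence on the dimension. For an $n\times n$ matrix and $N\ge\log n$, the independent random rounding used in the proof already has expected error $\lesssim\eta\sqrt N$, by the bounds of [3]. Deterministic polynomial time algorithms for rank one discrepancy have recently been found; see [12]. Neither fact is used below.

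## 4 The Range $s>1/2$

We define the *profile* of $\mathbf B$ by

$$b_n^*:=\sup\{x_n^*:\ \mathbf x\text{ is a line of }\mathbf B\},\qquad n\ge1.$$

It bounds $E_N(\mathbf B)$ from both sides.

**Lemma 4.1** *For $N\ge1$,*

$$\sqrt N\,b_{2N}^*\le E_N(\mathbf B),\qquad E_{83N}(\mathbf B)\le\frac8{\sqrt N}\Big(Nb_N^*+\sum_{n>N}b_n^*\Big).\tag{4.1}$$

**Proof:** Every line $\mathbf x$ satisfies $E_N(\mathbf B)\ge\sigma_N(\mathbf x)\ge\sqrt Nx_{2N}^*$. For the second inequality we keep the entries of modulus larger than $b_N^*$, of which there are fewer than $N$ per line. The Schur norm of the remainder is at most the expression in parentheses, and we apply (3.2). □

**Theorem 4.2** *Let $s>1/2$. The following are equivalent.*

(i) $\mathbf B\in\mathcal C^s$.

(ii) *$\mathbf B$ and $\mathbf B^T$ preserve sparsity of order $s$.*

(iii) *The lines of $\mathbf B$ form a bounded set in $\ell_\tau^w$.*

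*Moreover, $\|\mathbf B\|_{\mathcal C^s}\sim\sup_nn^{1/\tau}b_n^*$, and*

$$\mathbf B\in\mathcal B_s\iff\sum_{k\ge0}\big(2^{k/\tau}b^*_{2^k}\big)^{1/(1+s)}<\infty.\tag{4.2}$$

**Proof:** Proposition 2.4 shows that (i) implies (ii) with $M=\|\mathbf B\|_{\mathcal C^s}$. Taking $\mathbf v=\mathbf e_\mu$ in (2.4) and using (2.2), we obtain (iii) with $b_n^*\lesssim Mn^{-1/\tau}$.

Suppose now that $b_n^*\le Mn^{-1/\tau}$. Since $1/\tau>1$, (4.1) gives

$$E_{83N}(\mathbf B)\lesssim MN^{1/2-1/\tau}=MN^{-s}.$$

Also $\|\mathbf B\|\le\sum_nb_n^*\lesssim M$. This proves (i) and the equivalence of norms.

For (4.2), let $y_k:=2^{k/\tau}b^*_{2^k}$ and let $\gamma_k$ be as in Proposition 2.2. With $N=2^k$, the inequalities (4.1) yield

$$y_{k+1}\lesssim\gamma_k,\qquad\gamma_{k+7}\lesssim\sum_{l\ge k}2^{-(l-k)(s-1/2)}y_l.$$

We raise both to the power $1/(1+s)$, use subadditivity of this power, and sum over $k$. The claim then follows from Proposition 2.2. □

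We call $\mathbf C$ a *truncation* of $\mathbf B$ if it arises by setting some entries of $\mathbf B$ to zero. Theorem 4.2 cannot be proved with truncations, however the entries are selected.

**Remark 4.3** Let $\mathbf B$ be block diagonal, with an $m\times m$ block of entries $m^{-1/\tau}$ for each $m\ge1$, where $s>1/2$. Then $b_n^*=n^{-1/\tau}$, so $\mathbf B\in\mathcal C^s$. A truncation $\mathbf C\in\mathcal S_N$ omits at least half of each row of the block with $m=2N$. Testing with the constant vector on this block gives

$$\|\mathbf B-\mathbf C\|\ge N(2N)^{-1/\tau}\sim N^{-(s-1/2)}.$$

## 5 The Range $s\le1/2$

### 5.1 A counterexample

Below the threshold, preservation of sparsity may be due to cancellation that no sparse matrix can reproduce. The example and the averaging argument come from the theory of regular operators; compare Arendt and Voigt [2].

**Proposition 5.1** *Let $\nabla=\mathbb Z$ and $\mathbf A:=(\hat a(\lambda-\mu))$, where $a(x):=2+\operatorname{sgn}\cos x$. Then $\mathbf A$ is symmetric positive definite with condition number $3$. It is bounded on $\ell_\tau^w$ for $0<s<1/2$, and it preserves sparsity of order $1/2$. Nevertheless, $E_N(\mathbf A)=1$ for every $N\ge1$.*

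**Proof:** The symbol $a$ is even and takes the values $1$ and $3$. Since $\hat a(k)=2\sin(k\pi/2)/(\pi k)$ for $k\neq0$, the matrix $\mathbf A-2\mathbf I$ is a combination of two modulated discrete Hilbert transforms. It is therefore bounded on $\ell_p$ for $1<p<\infty$, and by interpolation on $\ell_\tau^w$ for $1<\tau<2$. It also maps $\ell_1$ into $\ell_1^w$. This gives (2.4) for $s=1/2$, because $\|\mathbf v\|_{\ell_1}\le\sqrt k\|\mathbf v\|$ on $\Sigma_k$.

Clearly $E_N(\mathbf A)\le\|\mathbf A-2\mathbf I\|=1$. Let $\mathbf C\in\mathcal S_N$, let $\mathbf U$ be the shift, and set

$$\mathbf X_n:=\frac1n\sum_{i=1}^n\mathbf U^{-i}\mathbf C\mathbf U^i.$$

Then $\|\mathbf A-\mathbf X_n\|\le\|\mathbf A-\mathbf C\|$ and $\|\mathbf X_n\|_S\le\|\mathbf C\|_S<\infty$. A subsequence converges entrywise to a matrix $\mathbf X$ obeying the same bounds.

Since $\mathbf U^{-1}\mathbf X_n\mathbf U-\mathbf X_n\to0$, the limit is a convolution matrix. Its rows are summable, so its symbol is continuous. As $a$ has a jump of size $2$, we conclude that $\|\mathbf A-\mathbf C\|\ge\|\mathbf A-\mathbf X\|\ge1$. □

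### 5.2 A dual description

Proposition 3.3 suggests comparing $E_N$ with the $K$-functional

$$K(t,\mathbf B):=\inf_{\mathbf X}\big(\|\mathbf B-\mathbf X\|+t\|\mathbf X\|_S\big).$$

Indeed, $E_N(\mathbf B)\le\|\mathbf B-\mathbf X\|+E_N(\mathbf X)$ for every $\mathbf X$, and so

$$E_N(\mathbf B)\lesssim K\big((N+1)^{-1/2},\mathbf B\big).\tag{5.1}$$

The functional $K$ can be evaluated by testing $\mathbf B$ on almost orthogonal families. We call a pair of finitely supported sequences $\mathbf v,\mathbf w$, with values in a Hilbert space, *$t$-admissible* if

$$\|\mathbf v\|^2+\|\mathbf w\|^2\le1,\qquad|\langle w_\lambda,v_\mu\rangle|\le t\big(\|w_\lambda\|^2+\|v_\mu\|^2\big)\quad\text{for all }\lambda,\mu.\tag{5.2}$$

We define

$$\omega(t,\mathbf B):=\sup\Big\{\Big|\sum_{\lambda,\mu}b_{\lambda,\mu}\langle w_\lambda,v_\mu\rangle\Big|:\ (\mathbf v,\mathbf w)\text{ is }t\text{-admissible}\Big\}.$$

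**Lemma 5.2** *For $t>0$ one has $\omega(t,\mathbf B)\le K(t,\mathbf B)\le3\,\omega(t,\mathbf B)$.*

**Proof:** By (5.2), $\omega(t,\mathbf X)\le\min\{\|\mathbf X\|,t\|\mathbf X\|_S\}$ for every $\mathbf X$. The first inequality follows because $\omega$ is subadditive.

For the second, assume first that $\nabla$ is finite. By the Hahn–Banach theorem there is a matrix $\mathbf T$ such that

$$\sum b_{\lambda,\mu}T_{\lambda,\mu}=K(t,\mathbf B),\qquad\Big|\sum x_{\lambda,\mu}T_{\lambda,\mu}\Big|\le\min\{\|\mathbf X\|,t\|\mathbf X\|_S\}\quad\text{for all }\mathbf X.$$

The bound by $\|\mathbf X\|$ says that $\mathbf T$ has trace norm at most $1$. Its singular value decomposition thus provides vectors with $T_{\lambda,\mu}=\langle w'_\lambda,v'_\mu\rangle$ and $\|\mathbf v'\|,\|\mathbf w'\|\le1$.

The Schur norm is the maximum of two norms, so its dual norm is the infimal convolution of their duals. The bound by $t\|\mathbf X\|_S$ therefore gives $\mathbf T=\mathbf T'+\mathbf T''$ with

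$$\sum_\lambda\max_\mu|T'_{\lambda,\mu}|+\sum_\mu\max_\lambda|T''_{\lambda,\mu}|\le t.$$

Hence $|T_{\lambda,\mu}|\le t(p_\lambda+q_\mu)$ for nonnegative numbers with $\sum p_\lambda+\sum q_\mu\le1$. We add two coordinates and set

$$w_\lambda:=3^{-1/2}(w'_\lambda,\sqrt{p_\lambda},0),\qquad v_\mu:=3^{-1/2}(v'_\mu,0,\sqrt{q_\mu}).$$

This pair is $t$-admissible and $\langle w_\lambda,v_\mu\rangle=T_{\lambda,\mu}/3$, which proves the claim.

For infinite $\nabla$, let $\mathbf B_n$ be an exhausting sequence of finite sections. An admissible pair remains admissible when extended by zero. There are thus matrices $\mathbf X_n$ with

$$\|\mathbf B_n-\mathbf X_n\|+t\|\mathbf X_n\|_S\le3\,\omega(t,\mathbf B).$$

Their entries are uniformly bounded, and we pass to an entrywise convergent subsequence. □

**Theorem 5.3** *Let $0<s<1/2$. Then*

$$\|\mathbf B\|_{\mathcal C^s}\sim\sup_{0<t\le1}t^{-2s}\omega(t,\mathbf B).$$

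**Proof:** The upper bound for $\|\mathbf B\|_{\mathcal C^s}$ follows from (5.1) and Lemma 5.2.

For the converse, let $M:=\|\mathbf B\|_{\mathcal C^s}$. Choose $\mathbf C_k\in\mathcal S_{2^k}$ with $\|\mathbf B-\mathbf C_k\|\le M2^{-ks}$, and put $\mathbf C_{-1}:=0$. By (3.3),

$$\|\mathbf C_n\|_S\le\sum_{k=0}^n2^{(k+1)/2}\|\mathbf C_k-\mathbf C_{k-1}\|\lesssim M2^{n(1/2-s)}.$$

Taking $2^{n/2}\sim1/t$, we find $\omega(t,\mathbf B)\le K(t,\mathbf B)\lesssim Mt^{2s}$. □

To estimate $\omega$ we shall sort an admissible pair by size. For $0<t\le1$ and $i,j\ge0$, let

$$I_i:=\{\lambda:2^{-i-1}<\|w_\lambda\|\le2^{-i}\},\qquad J_j:=\{\mu:2^{-j-1}<\|v_\mu\|\le2^{-j}\},$$

$$P_i:=4^{-i}\#I_i,\qquad Q_j:=4^{-j}\#J_j,\qquad S_{i,j}:=\sum_{\lambda\in I_i,\,\mu\in J_j}b_{\lambda,\mu}\langle w_\lambda,v_\mu\rangle.$$

Then $\sum P_i+\sum Q_j\le4$. For $0<s<1/2$ and $m\ge0$, Hölder's inequality gives

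$$\sum_jP_{j+m}^{1/2-s}Q_j^{1/2+s}\le4.\tag{5.3}$$

By (5.2) and the Cauchy–Schwarz inequality, for $\lambda\in I_{j+m}$ and $\mu\in J_j$,

$$|\langle w_\lambda,v_\mu\rangle|\le4^{-j}h_m,\qquad h_m:=\min\{2^{-m},2t\}.\tag{5.4}$$

It will suffice to bound $\sum_{m,j\ge0}|S_{j+m,j}|$. The terms with $i<j$ have the same form for $\mathbf B^T$ and the pair $(\mathbf w,\mathbf v)$, and our hypotheses will be invariant under transposition.

### 5.3 Nonnegative matrices

**Theorem 5.4** *Let $0<s<1/2$. Suppose that for all finite nonempty sets $I,J\subset\nabla$,*

$$\sum_{\lambda\in I,\,\mu\in J}|b_{\lambda,\mu}|\le M(\#I\,\#J)^{1/2}\min\Big\{\frac{\#I}{\#J},\frac{\#J}{\#I}\Big\}^s.\tag{5.5}$$

*Then $\|\mathbf B\|_{\mathcal C^s}\lesssim M$. If $\mathbf B$ has nonnegative entries, the following are equivalent.*

(i) $\mathbf B\in\mathcal C^s$.

(ii) *$\mathbf B$ and $\mathbf B^T$ preserve sparsity of order $s$.*

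(iii) *Condition (5.5) holds for some $M$.*

**Proof:** By (5.4) and (5.5),

$$|S_{j+m,j}|\le M4^{-j}h_m(\#I_{j+m})^{1/2-s}(\#J_j)^{1/2+s}=Mh_m2^{m(1-2s)}P_{j+m}^{1/2-s}Q_j^{1/2+s}.$$

We sum over $j$ using (5.3). Splitting the sum over $m$ at $2^m\sim1/t$ shows that $\sum_mh_m2^{m(1-2s)}\lesssim t^{2s}$. Thus $\omega(t,\mathbf B)\lesssim Mt^{2s}$, and Theorem 5.3 proves the first assertion.

In view of Proposition 2.4, it remains to derive (iii) from (ii). Let $\mathbf 1_J$ be the indicator of $J$. By (2.4) and (2.2), we have $(\mathbf B\mathbf 1_J)_n^*\lesssim M(\#J)^{1/2+s}n^{-1/2-s}$. Summing over $n\le\#I$ gives

$$\langle\mathbf B\mathbf 1_J,\mathbf 1_I\rangle\lesssim M(\#J)^{1/2+s}(\#I)^{1/2-s}.$$

The same bound for $\mathbf B^T$ completes the proof of (5.5). □

For nonnegative matrices, (i) and (ii) are therefore equivalent for every $s\ne1/2$. The exception is real.

**Remark 5.5** Consider the Cesàro matrix, with $b_{\lambda,\mu}=1/\lambda$ for $1\le\mu\le\lambda$ and zero otherwise. It is bounded on $\ell_2$ by Hardy's inequality. It maps $\ell_1$ into $\ell_1^w$, and its transpose is bounded on $\ell_1$. Both thus preserve sparsity of order $1/2$.

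Let $\mathbf C\in\mathcal S_N$, $N\ge2$, and $\epsilon:=\|\mathbf B-\mathbf C\|$. Take $J:=(n,2n]$ and $I:=(2n,2Nn]$. The columns of $\mathbf B$ indexed by $J$ have norm at most $n^{-1/2}$, so those of $\mathbf C$ have $\ell_1$ norm at most $\sqrt N(\epsilon+n^{-1/2})$. Hence, as $n\to\infty$,

$$n(\log N+o(1))=\langle\mathbf B\mathbf 1_J,\mathbf 1_I\rangle\le\epsilon n\sqrt{2N}+n\sqrt N(\epsilon+n^{-1/2}).$$

It follows that $E_N(\mathbf B)\ge\frac13N^{-1/2}\log N$, so $\mathbf B\notin\mathcal C^{1/2}$.

### 5.4 Dictionaries

For general matrices we build a dictionary from the test vectors $v_\mu$ themselves. These may be highly redundant, so that an approximation by few of them could have very large coefficients. We prevent this by attaching an orthogonal component to each vector.

**Lemma 5.6** *Let $0<s<1/2$. Suppose that $\mathbf B$ satisfies (2.4) for every dictionary, with a common constant $M\ge\|\mathbf B\|$. Let $J\subset\nabla$ have $k$ elements, and let $\|v_\mu\|\le1$ for $\mu\in J$. Let $\mathbf w$ be finitely supported, with $|\langle w_\lambda,v_\mu\rangle|\le h$ for all $\lambda$ and all $\mu\in J$, where $h>0$. Then*

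$$\Big|\sum_{\lambda\in\nabla,\,\mu\in J}b_{\lambda,\mu}\langle w_\lambda,v_\mu\rangle\Big|\lesssim M\big(\sqrt k\,\|\mathbf w\|\big)^{1-2s}(hk)^{2s}.\tag{5.6}$$

**Proof:** Let $\mathcal H$ be the space containing the given vectors. We define

$$g_\mu:=(v_\mu,\mathbf e_\mu)\in\mathcal H\oplus\ell_2(J),\qquad\mathcal D:=\{g_\mu\}_{\mu\in J},\qquad\mathbf g:=\sum_{\mu\in J}\mathbf e_\mu\otimes g_\mu.$$

Then $\mathbf g\in\Sigma_k(\mathcal D)$ and $\|\mathbf g\|^2\le2k$. The elements of $\Sigma_n(\mathcal D)$ are exactly the sequences $\mathbf C\mathbf g$, where $\mathbf C$ is a $\nabla\times J$ matrix with at most $n$ nonzero entries in total. For any $\nabla\times J$ matrix $\mathbf X$,

$$\|\mathbf X\mathbf g\|^2=\|\mathbf X\mathbf v\|^2+\|\mathbf X\|_F^2,\tag{5.7}$$

where $\|\cdot\|_F$ is the Frobenius norm.

Let $\mathbf B_J$ consist of the columns of $\mathbf B$ indexed by $J$. By (2.4), there are matrices $\mathbf C_l$, $l\ge0$, with at most $2^lk$ nonzero entries, such that

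$$\|(\mathbf B_J-\mathbf C_l)\mathbf g\|\le2M2^{-ls}\sqrt k.\tag{5.8}$$

Since $M\ge\|\mathbf B\|$, this also holds for $\mathbf C_{-1}:=0$.

The difference $\mathbf C_i-\mathbf C_{i-1}$ has at most $2^{i+1}k$ nonzero entries. By (5.7) and (5.8), its Frobenius norm is $\lesssim M2^{-is}\sqrt k$. The Cauchy–Schwarz inequality therefore bounds the sum of the moduli of all entries of $\mathbf C_l$ by a multiple of

$$M\sum_{i=0}^l2^{i(1/2-s)}k\lesssim M2^{l(1/2-s)}k.$$

Put $x:=\sqrt k\|\mathbf w\|$ and $y:=hk$, and split $\mathbf B_J=(\mathbf B_J-\mathbf C_l)+\mathbf C_l$. For the first part we use (5.7) and (5.8). For the second we use the bound $h$ on the inner products. The left side of (5.6) is then

$$\lesssim M\big(2^{-ls}x+2^{l(1/2-s)}y\big),\qquad l\ge0.$$

If $y\le x$, the choice $2^{l/2}\sim x/y$ gives (5.6). If $y>x$, we use $\mathbf C_{-1}=0$ and obtain the bound $Mx\le Mx^{1-2s}y^{2s}$, up to a constant. □

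**Theorem 5.7** *Let $0<s<1/2$. If $\mathbf B$ and $\mathbf B^T$ preserve sparsity of order $s$ for every dictionary, then*

$$E_N(\mathbf B)=O(N^{-s}\log N).$$

**Proof:** We first show that the constant in (2.4) can be chosen independently of the dictionary. Otherwise there are dictionaries $\mathcal D_n\subset\mathcal H_n$ whose best constants tend to infinity. Let $\mathcal D$ be their union in $\bigoplus_n\mathcal H_n$. The orthogonal projection onto $\mathcal H_n$ maps $\Sigma_k(\mathcal D)$ into $\Sigma_k(\mathcal D_n)$. A sequence with values in $\mathcal H_n$ thus has the same approximation errors for $\mathcal D$ as for $\mathcal D_n$. Then (2.4) fails for $\mathcal D$, a contradiction.

Let $M\ge\|\mathbf B\|$ be a common constant for $\mathbf B$ and $\mathbf B^T$, and consider a $t$-admissible pair. We apply Lemma 5.6 to the vectors $2^jv_\mu$, $\mu\in J_j$, and $2^jw_\lambda$, $\lambda\in I_{j+m}$. Here $k=4^jQ_j$, the second family has norm at most $2^jP_{j+m}^{1/2}$, and we may take $h=h_m$ by (5.4). After division by $4^j$ we obtain

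$$|S_{j+m,j}|\lesssim Mh_m^{2s}P_{j+m}^{1/2-s}Q_j^{1/2+s}.$$

Since $\sum_mh_m^{2s}\lesssim t^{2s}\log(2/t)$, it follows from (5.3) that

$$\omega(t,\mathbf B)\lesssim Mt^{2s}\log(2/t).$$

Lemma 5.2 and (5.1) finish the proof. □

We do not know whether a logarithm is needed in Theorem 5.7. It has no effect on the limiting order.

## 6 The Main Result and Its Consequences

### 6.1 The main result

The preceding sections combine into the following answer to the question of §1.3.

**Theorem 6.1** *Let $\mathbf B$ be bounded on $\ell_2(\nabla)$ and let $\bar s>0$. The following statements, each understood for all $0<s<\bar s$, are equivalent.*

(i) $\mathbf B\in\mathcal B_s$.

(ii) $E_N^c(\mathbf B)+E_N^c(\mathbf B^T)=O(N^{-s})$.

(iii) *$\mathbf B$ and $\mathbf B^T$ are bounded on $\mathcal A^s(\mathcal D)$ for every dictionary $\mathcal D$.*

*If $\bar s>1/2$, or if $\mathbf B$ has nonnegative entries, they are also equivalent to*

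(iv) *$\mathbf B$ and $\mathbf B^T$ are bounded on $\ell_\tau^w$.*

*If $\bar s>1/2$, they are also equivalent to*

(v) *The lines of $\mathbf B$ form a bounded set in $\ell_\tau^w$.*

*For $\bar s\le1/2$, (iv) does not imply (i), even for symmetric positive definite matrices.*

**Proof:** By (2.3), (i) implies (ii), and by Proposition 2.4, (ii) implies (iii). Clearly (iii) implies (iv), and (iv) implies (v).

If $\bar s>1/2$, then (v) implies (i) by Theorem 4.2 and (2.3). If $\bar s\le1/2$, then (iii) implies (i) by Theorem 5.7, and for nonnegative matrices (iv) implies (i) by Theorem 5.4. The last assertion is Proposition 5.1. □

In particular, for a symmetric matrix it makes no difference to the limiting order whether one asks for sparse columns only or for sparse rows and columns.

### 6.2 Quasi-sparse matrices

Now let $\nabla$ index a wavelet basis $\{\psi_\lambda\}$ on a bounded $d$-dimensional domain or manifold. Let $|\lambda|\ge0$ denote the level of $\lambda$, let $\nabla_j:=\{\lambda:|\lambda|=j\}$, and set

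$$d(\lambda,\mu):=2^{\min\{|\lambda|,|\mu|\}}\operatorname{dist}(\operatorname{supp}\psi_\lambda,\operatorname{supp}\psi_\mu).$$

We use only the following standard counting properties.

**(A):** *One has $\#\nabla_j\sim2^{jd}$ and, for each $\gamma>d$,*

$$\sum_{\mu\in\nabla_j}(1+d(\lambda,\mu))^{-\gamma}\le C(\gamma)2^{d\max\{0,\,j-|\lambda|\}}.$$

For $\sigma>d/2$ and $\beta>d$, the class $\mathcal A_{\sigma,\beta}$ consists of the matrices with

$$|b_{\lambda,\mu}|\le c_{\mathbf B}2^{-\sigma||\lambda|-|\mu||}(1+d(\lambda,\mu))^{-\beta}.$$

They are bounded on $\ell_2$ by [9, Proposition 3.3]. In this subsection constants may depend on the basis, $\sigma$, $\beta$ and $c_{\mathbf B}$.

**Theorem 6.2** *Assume* **(A)**, *and let $\sigma>d/2$ and $\beta>d$. Then $\mathcal A_{\sigma,\beta}\subset\mathcal B_s$ if and only if*

$$s<s^\sharp:=\frac{\min\{\sigma,\beta\}}d-\frac12.$$

**Proof:** Let $\mathbf B\in\mathcal A_{\sigma,\beta}$. By (2.3), for sufficiency we need only show that $\mathbf B\in\mathcal C^s$ for $s<s^\sharp$ close to $s^\sharp$.

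Suppose first that $\sigma>d$, and let $1/2<s<s^\sharp$. Then $\tau\sigma>d$ and $\tau\beta>d$, so **(A)** gives

$$\sum_\mu|b_{\lambda,\mu}|^\tau\lesssim\sum_j2^{-(\tau\sigma-d)|j-|\lambda||}\lesssim1.$$

The columns satisfy the same bound, and Theorem 4.2 applies.

Suppose next that $\sigma\le d$, so that $s<s^\sharp\le1/2$. Consider the entries with $|\lambda|-|\mu|=l\ge0$. Their moduli have row sums $\lesssim2^{-l\sigma}$ and column sums $\lesssim2^{l(d-\sigma)}$. For either choice of sign, their contribution to the left side of (5.5) is thus

$$\lesssim2^{-l\sigma}\min\{\#I,2^{ld}\#J\}\le2^{-l(\sigma-d/2-ds)}(\#I\,\#J)^{1/2}\Big(\frac{\#J}{\#I}\Big)^{\pm s}.$$

This is summable in $l$. The case $l<0$ is symmetric, and Theorem 5.4 applies.

For necessity we use two matrices. The first has entries $2^{-j\beta}$ on $\nabla_j\times\nabla_j$, $j\ge0$, and zeros elsewhere. The second has entries $2^{-\sigma|\lambda|}$ in the row and column of one fixed index of level $0$, and zeros elsewhere. Both lie in $\mathcal A_{\sigma,\beta}$ because the domain is bounded.

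Their profiles satisfy $b_n^*\gtrsim n^{-\beta/d}$ and $b_n^*\gtrsim n^{-\sigma/d}$, respectively. By (4.1), one of them has $E_N\gtrsim N^{-s^\sharp}$. Proposition 2.2 then excludes it from $\mathcal B_s$ for $s\ge s^\sharp$. □

The argument of Remark 4.3 shows that truncations of the first matrix in this proof have error $\gtrsim N^{1-\beta/d}$. Thus (1.1) is the exact limiting order for truncation on $\mathcal A_{\sigma,\beta}$.

Rounding improves on (1.1) precisely when $\beta<\sigma+d/2$, and the gain is $1/2$ when $\beta\le\sigma$. When the decay across scales is the limiting factor, as is typical for differential operators in wavelet bases, there is no gain.

The complexity result [9, Theorem 7.6] accordingly extends from $s<s^*$ to $s<s^\sharp$ under its other hypotheses, *provided* the positions and values of the nonzero entries of the rounded matrices are available at unit cost. These matrices do not depend on the right hand side, but we have not shown that they can be generated at that cost.

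### 6.3 Operator equations

We close with two consequences for $\mathbf A\mathbf u=\mathbf f$. The first turns a regularity estimate into a compression result for the solution operator, without any estimate for the Green's function.

**Corollary 6.3** *Let $\mathbf A$ be a symmetric isomorphism on $\ell_2(\nabla)$ and let $s>1/2$. Then $\mathbf A^{-1}\in\mathcal C^s$ if and only if the solutions of $\mathbf A\mathbf u=\mathbf e_\lambda$, $\lambda\in\nabla$, form a bounded set in $\mathcal A^s$. This is the case, in particular, if $\|\mathbf u\|_{\ell_\tau}\le C\|\mathbf f\|_{\ell_\tau}$ for all $\mathbf f\in\ell_\tau$.*

**Proof:** These solutions are the lines of $\mathbf A^{-1}$, and we apply Theorem 4.2. □

For an operator of order $2t$ and wavelet bases that characterize the spaces involved, the last condition is the Besov regularity estimate

$$\|u\|_{B_\tau^{t+sd}(L_\tau)}\le C\|f\|_{B_\tau^{-t+sd}(L_\tau)}.$$

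The second consequence concerns a differential operator for which the additional half order does occur.

**Corollary 6.4** *Let $a$ be a bounded, even, uniformly positive function on the $d$-dimensional torus. Let $\mathbf A$ be the stiffness matrix of $u\mapsto-\operatorname{div}(a\operatorname{grad}u)+u$ in the $H^1$-normalized Fourier basis. For $s>1/2$, one has $\mathbf A\in\mathcal C^s$ if and only if $\hat a\in\ell_\tau^w(\mathbb Z^d)$.*

**Proof:** The entries of $\mathbf A$ are

$$\frac{(k\cdot l)\,\hat a(k-l)+\delta_{k,l}}{(1+|k|^2)^{1/2}(1+|l|^2)^{1/2}},\qquad k,l\in\mathbb Z^d.$$

The diagonal is bounded, and the other entries are dominated by $|\hat a(k-l)|$. For fixed $m$, the entry with $k=l+m$ tends to $\hat a(m)$ as $|l|\to\infty$. Hence the lines are bounded in $\ell_\tau^w$ exactly when $\hat a\in\ell_\tau^w$, and Theorem 4.2 applies. □

If $|\hat a(k)|\lesssim(1+|k|)^{-r}$ with $r>d$, this gives the order $r/d-1/2$, whereas the band truncation used in [8] gives $r/d-1$. A gain of this kind over thresholding was found by DeVore and Temlyakov [11] for trigonometric $N$-term approximation in $L_\infty$, on smoothness classes. Corollary 6.4 places no restriction on where the large Fourier coefficients lie. For $s>1/2$, the compressibility of the operator is decided by the $N$-term approximation of its coefficient in $L_2$ alone.

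## References

Statement numbers in [9] refer to the preprint version. For general background on wavelet compression of operators, see [6].

[1] D. Achlioptas and F. McSherry, Fast computation of low-rank matrix approximations, J. ACM **54** (2007), Art. 9.

[2] W. Arendt and J. Voigt, Approximation of multipliers by regular operators, Indag. Math. (N.S.) **2** (1991), 159–169.

[3] A. S. Bandeira and R. van Handel, Sharp nonasymptotic bounds on the norm of random matrices with independent entries, Ann. Probab. **44** (2016), 2479–2506.

[4] N. Bansal, O. Svensson, and L. Trevisan, New notions and constructions of sparsification for graphs and hypergraphs, in: *Proceedings of FOCS 2019*.

[5] J. Batson, D. A. Spielman, and N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. **41** (2012), 1704–1721.

[6] G. Beylkin, R. R. Coifman, and V. Rokhlin, Fast wavelet transforms and numerical algorithms I, Comm. Pure Appl. Math. **44** (1991), 141–183.

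[7] V. Braverman, R. Krauthgamer, A. Krishnan, and S. Sapir, Near-optimal entrywise sampling of numerically sparse matrices, arXiv:2011.01777.

[8] C. Canuto, R. H. Nochetto, and M. Verani, Adaptive Fourier–Galerkin methods, Math. Comp. **83** (2014), 1645–1687.

[9] A. Cohen, W. Dahmen, and R. DeVore, Adaptive wavelet methods for elliptic operator equations: convergence rates, Math. Comp. **70** (2001), 27–75; IMI Preprint 1998:15, University of South Carolina.

[10] A. Cohen, W. Dahmen, and R. DeVore, Adaptive wavelet methods II: beyond the elliptic case, Found. Comput. Math. **2** (2002), 203–245.

[11] R. DeVore and V. Temlyakov, Nonlinear approximation by trigonometric sums, J. Fourier Anal. Appl. **2** (1995), 29–48.

[12] E. Ezeunala and H. Jiang, Kadison–Singer in deterministic polynomial time, arXiv:2609.17266.

[13] T. Gantumur, H. Harbrecht, and R. Stevenson, An optimal adaptive wavelet method without coarsening of the iterands, Math. Comp. **76** (2007), 615–629.

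[14] P. Grohs and A. Obermeier, Optimal adaptive ridgelet schemes for linear transport equations, arXiv:1409.1881.

[15] H. Harbrecht and R. von Rickenbach, On the compressibility of integral operators in anisotropic wavelet coordinates, arXiv:2504.06938.

[16] R. Kyng, K. Luh, and Z. Song, Four deviations suffice for rank 1 matrices, Adv. Math. **375** (2020), 107366.

[17] V. Manuilov, On the $C^*$-algebra of matrix-finite bounded operators, arXiv:1807.11020.

[18] A. W. Marcus, D. A. Spielman, and N. Srivastava, Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem, Ann. of Math. **182** (2015), 327–350.

[19] H. Nishikawa, Embeddings of matrix algebras into the universal Roe algebra, arXiv:2610.05410.

[20] G. Pisier, *Complex Interpolation between Hilbert, Banach and Operator Spaces*, Mem. Amer. Math. Soc. **208** (2010), no. 978.

[21] R. Stevenson, On the compressibility of operators in wavelet coordinates, SIAM J. Math. Anal. **35** (2004), 1110–1132.
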